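\documentclass[10pt, a4paper]{article}

\usepackage[top=2.4cm, bottom=2.4cm, left=2cm, right=2cm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\jobset}{\mathcal{J}}

\begin{document}

\title{A Short Proof of the Makespan Bound for Hierarchical Scheduling of Malleable Parallel Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
The algorithm AC-DS distributes processors to malleable parallel jobs through a tree of schedulers,
guided by the recent average parallelism of each job. Cao, Sun, Qian and Wu showed that, with a
common quantum length $L$, fractional allocations and free reallocation, its makespan is at most
$2(c+1)$ times the optimum. Here $c$ bounds the factor by which a job's average parallelism changes
between consecutive quanta. Their proof imports two separate estimates for individual jobs. We give
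a self-contained proof that replaces both by one elementary inequality and obtains the bound by a
single integration. It uses two conventions that are tacit in the original proof: $c$ also covers a
job's initial request, and no time is lost by rounding releases and completions to quantum
boundaries. We show that the stated bound needs both, and that without them the same argument gives
it with an additive term $(n+1)L$ for $n$ jobs.

\section{Introduction}

Large computing platforms often manage their processors through several layers of schedulers. Jobs
send requests upwards, processors are handed downwards, and no scheduler knows how the parallelism
of a job will develop. It is natural to ask whether the layers make the schedule worse.

Cao, Sun, Qian and Wu \cite{CSQW14} addressed this question with the algorithm AC-DS. Their main
theorem concerns fractional allocations, free reallocation and one quantum length shared by all
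levels. It states that AC-DS is $2(c+1)$-competitive for the makespan on every tree, where $c$ is
the transition factor of the jobs. The proof divides the life of the last job into satisfied time
and deprived time. Each part is then bounded by its own estimate, quoted from earlier analyses of
the job-level scheduler \cite{SH08,SCH11}.

In this paper, we show that one estimate suffices. In any quantum, the processor time given to a job
is at most the work it does, plus its request multiplied by the span it completes. These two terms
are within a factor $c$ of each other, so their sum is at most $c+1$ times \emph{either} of them.
Our contributions, all in the setting just described, are as follows:
\begin{itemize}
\item We prove the bound $2(c+1)$ from the definitions, for any tree and with online arrivals. The
proof quotes no result and keeps no account of satisfied or deprived time. Like the original, it
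counts a job's initial request in $c$ and loses no time to rounding at quantum boundaries.
\item We show by small examples that the bound is false if either convention is dropped. With both
dropped, our argument still gives the factor $2(c+1)$, together with an additive term $(n+1)L$ for
$n$ jobs and quantum length $L$.
\end{itemize}

Section 2 sets up the model. Section 3 recalls the algorithm and proves the theorem; the argument
itself is in Section 3.4. Section 4 examines the two conventions. Section 5 discusses earlier work,
and Section 6 concludes.

\section{Hierarchical Scheduling Model}

We use the model of \cite{CSQW14}. There are $P$ processors at the root of a finite tree, and the
jobs $\jobset=\{J_1,\ldots,J_n\}$ sit at its bottom. Job $J_i$ has release time $r_i\ge0$ and work
$w_i>0$, and it is \emph{active} from its release until its completion. Its parallelism, or number
of ready threads, is a piecewise continuous function $H_i(x)\ge1$ of the work $x$ done so far. Its
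\emph{span} $l_i=\int_0^{w_i}dx/H_i(x)$ is its running time on unlimited processors.

Write $h_i(t)$ for the parallelism of $J_i$ at time $t$, and $a_i(t)$ for its allocation, which is
zero when the job is not active. Allocations may be fractional, and changing them costs nothing. An
active job completes work at rate $\Gamma_i(t)=\min\{a_i(t),h_i(t)\}$, and hence completes span at
rate $\Gamma_i(t)/h_i(t)$.

Let $M(\jobset)$ be the makespan of the algorithm under study, that is, its last completion time,
and let $M^*(\jobset)$ be the optimal offline makespan. In any schedule, a job completes span at
rate at most $1$, and all jobs together complete work at rate at most $P$. Thus
\begin{equation}\label{eq:opt}
M^*(\jobset)\ge r_k+l_k\quad\text{for every }k,
\qquad\qquad
M^*(\jobset)\ge\frac1P\sum_{i=1}^n w_i\ .
\end{equation}

\section{The Hierarchical Scheduling Algorithm}

This section recalls the three components of AC-DS, proves the makespan bound, and records what the
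proof gives for other schedulers. At every level, time is cut into the same quanta $[(q-1)L,qL)$,
$q=1,2,\ldots$

\subsection{The Feedback-Driven Scheduler}

Let $w_i(q)$ and $l_i(q)$ be the work and the span that $J_i$ completes in a quantum $q$ in which it
runs. Its average parallelism there is $A_i(q)=w_i(q)/l_i(q)$. The scheduler AC sets the job's
request, or \emph{desire}, to $d_i(q)=1$ in its first quantum and to $d_i(q)=A_i(q-1)$ afterwards.
The \emph{transition factor} $c\ge1$ bounds the ratio, in either order, of a job's average
parallelism in two consecutive quanta.

\subsection{The Desire Aggregation Scheme}

Under the scheme DS, the desire of a node is the sum of the desires of its children. Jobs that are
not active contribute zero.

\subsection{The Processor Allocation Policy}

Each node divides its processors by the policy DEQ \cite{MVZ93}. It offers equal shares of the
remaining processors to the remaining children. If some of them desire at most this share, they get
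exactly their desires and are removed, and the step is repeated. Otherwise every remaining child
takes the share.

Thus no child gets more than its desire, and a node keeps processors back only if it has met all the
desires of its children. The share never decreases from one step to the next, so every job with a
positive desire gets a positive allocation, and $A_i(q)$ is well defined.

\subsection{Performance Analysis}

We first state two conventions that \cite{CSQW14} leaves implicit.
\begin{itemize}
\item[(A)] The initial desire $1$ counts as the average parallelism of the quantum preceding a job's
first. Hence $1/c\le d_i(q)/A_i(q)\le c$ in every quantum in which $J_i$ runs.
\item[(B)] No time is lost to rounding: at each instant, the allocation is the one that DS and DEQ
compute for the active jobs. This is automatic if releases and completions fall on quantum
boundaries. For an arbitrary job set, it means that DS and DEQ are also run at each release and
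completion, with the jobs' desires unchanged.
\end{itemize}
The original proof needs (A) for its bound on satisfied time. It uses (B) when it writes the
makespan as release time plus satisfied time plus deprived time, and charges all $P$ processors
during deprived time to executing jobs. Section 4 shows that the theorem is false without either
convention.

Let $u_i(q)$ be the processor time that $J_i$ receives in quantum $q$, that is, the integral of
$a_i(t)$ over the quantum. The following lemma is all that we need to know about an individual job.

\begin{lemma}\label{lem:job}
Under convention (A), in every quantum $q$ in which $J_i$ runs,
\begin{equation}\label{eq:job}
u_i(q)\ \le\ w_i(q)+d_i(q)\,l_i(q)\ \le\ (c+1)\min\{w_i(q),\ d_i(q)\,l_i(q)\}\ .
\end{equation}
\end{lemma}

\begin{proof}
While the job is active, $a_i\le\Gamma_i+d_i(q)\,\Gamma_i/h_i$: if $a_i\le h_i$ the first term
equals $a_i$, and otherwise the second equals $d_i(q)\ge a_i$. Integrating gives the first
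inequality. The second holds because the ratio of $d_i(q)\,l_i(q)$ to $w_i(q)$ is
$d_i(q)/A_i(q)\in[1/c,c]$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{CSQW14}}]\label{thm:main}
With a common quantum length and conventions (A) and (B), AC-DS satisfies
\[
M(\jobset)\le 2(c+1)\cdot M^*(\jobset)
\]
for every tree and every job set $\jobset$.
\end{theorem}

\begin{proof}
An intermediate node receives at most the sum of its children's desires, so it passes on all that it
receives. Hence the jobs together receive what the root hands out, which is the smaller of $P$ and
their total desire. Since no job gets more than its desire, either all desires are met or all $P$
processors reach the jobs. So if $J_k$ is active at a time $t$ in quantum $q$, then
\begin{equation}\label{eq:cover}
1\ \le\ \frac{a_k(t)}{d_k(q)}+\frac1P\sum_{i=1}^n a_i(t)\ .
\end{equation}
Integrate over any interval $[r_k,T)$ on which $J_k$ is active, and apply Lemma \ref{lem:job} to
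both terms:
\begin{equation}\label{eq:sum}
T-r_k\ \le\ \sum_q\frac{u_k(q)}{d_k(q)}+\frac1P\sum_{i=1}^n\sum_q u_i(q)
\ \le\ (c+1)\Bigl(l_k+\frac1P\sum_{i=1}^n w_i\Bigr)\ ,
\end{equation}
where $q$ ranges over the quanta in which the job concerned runs. By \eqref{eq:opt}, we get
$T\le2(c+1)M^*(\jobset)$, so every job has completed by that time.
\end{proof}

\subsection{Generalized Analysis Framework}

The rule for choosing desires entered only through the second inequality of \eqref{eq:job}. The
proof therefore applies to any rule that keeps the two terms there comparable. This gives a
per-quantum counterpart of \cite[Corollary 2]{CSQW14}.

\begin{corollary}\label{cor:general}
Assume a common quantum length and convention (B). Replace AC by any scheduler whose desires are
constant within each quantum and satisfy $A_i(q)/\alpha\le d_i(q)\le\beta A_i(q)$, for some
$\alpha,\beta>0$, in every quantum in which $J_i$ runs. Then
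$M(\jobset)\le(\alpha+\beta+2)\cdot M^*(\jobset)$ on every tree.
\end{corollary}

\begin{proof}
The middle expression of \eqref{eq:job} is now at most $(\alpha+1)\,d_i(q)\,l_i(q)$ and at most
$(\beta+1)\,w_i(q)$. So the right side of \eqref{eq:sum} becomes
$(\alpha+1)\,l_k+(\beta+1)\sum_i w_i/P$, and \eqref{eq:opt} finishes the proof.
\end{proof}

\section{Boundary Effects}

This section is not needed for Theorem \ref{thm:main}. It shows that the two conventions are
necessary, and then bounds the cost of dropping them. Without (A), the factor $c$ compares only
quanta in which the job runs. Without (B), processors move only at quantum boundaries. A job then
starts its first quantum at the first boundary at or after its release, and the processors of a
completed job stay idle until the next boundary.

\subsection{Necessity of the Conventions}

In each example the jobs are children of the root and have constant parallelism, and $c=1$. The
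ratio $M(\jobset)/M^*(\jobset)$ is nevertheless unbounded.

(1) \emph{The initial desire.} Drop (A) only. One job of parallelism $P$ and work $L$ is released at
time $0$. It runs on one processor for exactly one quantum, so $M(\jobset)=L$, whereas
$M^*(\jobset)=L/P$.

(2) \emph{A release inside a quantum.} Drop (B) only. One job of parallelism $1$ has release time
and work both equal to $\varepsilon L$, where $0<\varepsilon<1$. It waits until time $L$, so
$M(\jobset)>L$, whereas $M^*(\jobset)=2\varepsilon L$.

(3) \emph{Completions inside a quantum.} Drop (B) only, and let $P=1$. Release $n\ge2$ jobs of
parallelism $1$ at time $0$, one with work $2L/n$ and the others with work $L/n^2$. The large job
has $1/n$ of the processor throughout the first quantum, so $M(\jobset)>L$. Running the jobs one
after another takes less than $3L/n$.

\subsection{Performance without the Conventions}

\begin{theorem}\label{thm:boundary}
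With a common quantum length $L$ and with both conventions dropped as above, AC-DS satisfies
\[
M(\jobset)\le 2(c+1)\cdot M^*(\jobset)+(n+1)L
\]
for every tree and every set $\jobset$ of $n$ jobs.
\end{theorem}

\begin{proof}
The proof of Lemma \ref{lem:job} remains valid except in a job's first quantum. In that quantum
$a_i\le d_i(q)=1\le h_i$, so $u_i(q)=w_i(q)$ and $u_i(q)/d_i(q)\le L$. The second inequality of
\eqref{eq:sum} therefore holds with an additional term $L$.

Once $J_k$ has started, and while it is active, \eqref{eq:cover} holds from the beginning of each
quantum until some job completes in that quantum. Within $[r_k,T)$ it can thus fail only while $J_k$
waits to start, or between the completion of another job and the next boundary. These are at most
$n$ intervals, each of length at most $L$. The first inequality of \eqref{eq:sum} therefore holds
with an additional term $nL$. Now apply \eqref{eq:opt} as before.
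\end{proof}

\section{Related Work}

We review the origins of the ingredients, and then compare our proof with the earlier one.

\emph{Work and Span Bounds.} Bounding a makespan by a work term and a critical-path term goes back
to Graham \cite{G66}, and \eqref{eq:cover} is a form of his argument. The first inequality of Lemma
\ref{lem:job} rests on the same observation, that processors are idle only while the critical path
advances. Eager, Zahorjan and Lazowska \cite{EZL89} used this observation to bound speedup and
efficiency in terms of average parallelism. We claim neither idea as new.

\emph{Adaptive Scheduling.} DEQ is due to McCann, Vaswani and Zahorjan \cite{MVZ93}, and Brecht,
Deng and Gu \cite{BDG97} analyzed its makespan when the instantaneous parallelism is known. Agrawal,
He, Hsu and Leiserson \cite{AHHL06} proved time and waste bounds for desires computed from a job's
history. He, Hsu and Leiserson \cite{HHL07} combined such bounds with DEQ to obtain competitive
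makespan. The scheduler AC and the transition factor come from Sun and Hsu \cite{SH08} and Sun, Cao
and Hsu \cite{SCH11}, who treat a more general rule with an adjustable convergence rate. As we
recall it, their analysis defines a work efficiency and a span efficiency for each quantum and shows
that the two sum to at least one. That inequality is the closest precursor of Lemma \ref{lem:job}.
We did not have the full texts of these two papers at hand, so the comparison below is with their
results as stated and used in \cite{CSQW14}.

\emph{Hierarchical Scheduling.} Theorem \ref{thm:main} and its constant belong to Cao, Sun, Qian and
Wu \cite{CSQW14}, who had earlier treated batched jobs \cite{CSQW10}. Sun, Hsu and Cao \cite{SHC14}
studied the related objective of set response time. The proof in \cite{CSQW14} quotes a bound on a
job's total satisfied time and a second bound on its total allocation. It then follows the
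deprivation of the last job up through its ancestors, and estimates its satisfied and deprived time
separately.

Our simplification is to bound the unused processors of a job by its \emph{desire}, and to measure
the job by the ratio $a_k/d_k$ at all times. The resulting inequality \eqref{eq:job} has no
hypothesis about whether the desire is met, so the same line pays for both the span term and the
work term. Both quoted bounds follow from it by summation, since $a_k/d_k=1$ whenever $J_k$ is
satisfied. It also allows the allocation to vary within a quantum, so under (B) partial quanta need
no separate treatment. Section 3.4 proves the lemma and the theorem together in less space than
\cite{CSQW14} takes to deduce the theorem from the quoted bounds, and we know of no shorter complete
proof.

\section{Conclusions}

For a common quantum length, and under the two conventions tacit in the original analysis, the
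$2(c+1)$-competitiveness of AC-DS follows by integrating one inequality for the tree and applying
one inequality for a job. The depth of the tree plays no role, because intermediate nodes pass on
every processor they receive. The purely multiplicative bound needs both conventions, and dropping
them adds at most $n+1$ quanta to it.

\begin{thebibliography}{99}

\bibitem{CSQW14}
Y.~Cao, H.~Sun, D.~Qian, and W.~Wu.
Scalable hierarchical scheduling for malleable parallel jobs on multiprocessor-based systems.
arXiv:1412.4213, 2014.

\bibitem{SH08}
H.~Sun and W.-J.~Hsu.
Adaptive B-Greedy (ABG): A simple yet efficient scheduling algorithm.
In \emph{IPDPS}, 2008.

\bibitem{SCH11}
H.~Sun, Y.~Cao, and W.-J.~Hsu.
Efficient adaptive scheduling of multiprocessors with stable parallelism feedback.
\emph{IEEE Transactions on Parallel and Distributed Systems}, 22(4), 2011.

\bibitem{MVZ93}
C.~McCann, R.~Vaswani, and J.~Zahorjan.
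A dynamic processor allocation policy for multiprogrammed shared-memory multiprocessors.
\emph{ACM Transactions on Computer Systems}, 11(2), 1993.

\bibitem{G66}
R.~L.~Graham.
Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal}, 45(9), 1966.

\bibitem{EZL89}
D.~L.~Eager, J.~Zahorjan, and E.~D.~Lazowska.
Speedup versus efficiency in parallel systems.
\emph{IEEE Transactions on Computers}, 38(3), 1989.

\bibitem{BDG97}
T.~Brecht, X.~Deng, and N.~Gu.
Competitive dynamic multiprocessor allocation for parallel applications.
\emph{Parallel Processing Letters}, 7(1), 1997.

\bibitem{AHHL06}
K.~Agrawal, Y.~He, W.-J.~Hsu, and C.~E.~Leiserson.
Adaptive scheduling with parallelism feedback.
In \emph{PPoPP}, 2006.

\bibitem{HHL07}
Y.~He, W.-J.~Hsu, and C.~E.~Leiserson.
Provably efficient online non-clairvoyant adaptive scheduling.
In \emph{IPDPS}, 2007.

\bibitem{CSQW10}
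Y.~Cao, H.~Sun, D.~Qian, and W.~Wu.
Scalable hierarchical scheduling for multiprocessor systems using adaptive feedback-driven policies.
In \emph{ISPA}, 2010.

\bibitem{SHC14}
H.~Sun, W.-J.~Hsu, and Y.~Cao.
Competitive online adaptive scheduling for sets of parallel jobs with fairness and efficiency.
\emph{Journal of Parallel and Distributed Computing}, 74(3), 2014.

\end{thebibliography}

\end{document}
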